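# The affine-scaling method with a fixed step fraction is not polynomial, even from the analytic center

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual affine-scaling method can stall on the curved boundary of a semi-infinite linear program. We show that a finite linear program of polynomial size can reproduce this effect for exponentially many iterations. For every sufficiently large $k$ we construct a bounded linear program with $2k+2$ variables, nondegenerate vertices and bit length polynomial in $k$. Started at or near its analytic center and run in exact arithmetic, the method retains at least one seventh of its initial optimality gap after $2^{k-2}$ iterations. The step sizes are arbitrary, provided each step has length at least $1/k$ in the local norm and covers at most the fraction $1-1/k$ of the way to the boundary. Hence neither the primal nor the dual affine-scaling method is polynomial for any fixed step fraction in $(0,1)$, in either the long-step or the short-step form.

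## 1. Introduction

This paper starts from an experiment reported by Todd [19]. He applied interior-point methods to Powell's semi-infinite problem [16], which optimizes a linear function over a disc described by its tangents. The dual affine-scaling method, moving nine tenths of the way to the boundary at each iteration, converged to a point far from the optimum. Vanderbei [21] later proved that this failure occurs for every positive step size, from suitable starting points. Our aim is to use this phenomenon to determine whether the method is polynomial on finite problems.

We work with

$$\text{(D)}\qquad \max\ b^Ty,\qquad A^Ty+s=c,\quad s\ge 0,$$

where $A$ is $m\times n$ of rank $m$. The affine-scaling method is due to Dikin [9] and was rediscovered in [6, 22]; its dual form is that of [2]. With $S=\operatorname{diag}(s)$, an iteration is

$$y^+=y+\alpha d,\qquad d=(AS^{-2}A^T)^{-1}b,\qquad \alpha>0. \tag{1}$$

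Let $\delta_i=1-s_i^+/s_i$ be the relative decrease of the $i$th slack. The long-step rule with fraction $\lambda$ sets $\max_i\delta_i=\lambda$. The short-step rule sets $\|\delta\|_2=\lambda$. For fixed $\lambda\in(0,1)$ and large $k$, both satisfy

$$\max_i\delta_i\le 1-1/k,\qquad \|\delta\|_2\ge 1/k. \tag{2}$$

**Theorem 1.1.** *For every sufficiently large $k$ there is an instance of (D) with $m=2k+2$, with rational data of total bit length polynomial in $k$, and with a bounded feasible region whose vertices are nondegenerate, for which the following holds. Start (1) at any point whose slacks are within a factor of two of those at the analytic center. Use exact arithmetic and any step sizes satisfying (2). Then after $2^{k-2}$ iterations the optimality gap is at least $1/7$ of its initial value.*

Eliminating $y$ turns (D) into a standard-form problem in $s$, and (1) into the primal affine-scaling method [19, section 2]. The theorem therefore covers the primal method too. After scaling by a rational approximation to the center, the starting point can be taken to be the vector of ones.

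The convergence of the method is well understood. Tsuchiya and Muramatsu [20] proved it for long steps with $\lambda\le 2/3$. For $\lambda$ close to one it can fail on degenerate problems from special starting points, as shown by Mascarenhas [13] and by Terlaky and Tsuchiya [18].

Less is known about complexity. The closest result is that of Megiddo and Shub [14]: from points sufficiently near the boundary of the Klee–Minty cube [12], affine-scaling paths can pass near every vertex. This led to the belief that the method is not polynomial. It does not address a well-centered start, from which the continuous trajectory is the central path [1, 7]. To our knowledge, no superpolynomial bound was known for such a start. The exponential examples of [3, 8] concern path-following methods and have exponential bit length or exponentially many constraints. Certain primal-dual variants of affine scaling are polynomial [11, 15].

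The idea of our construction is as follows. Along a continuous trajectory, the reciprocal $1/s_i$ changes at the rate given by the $i$th multiplier estimate; this is the linearity in Legendre coordinates observed in [7]. A finite step adds a positive error to $1/s_i$. When the iterates slide along a curved boundary these errors accumulate and hold them against it, as in Todd's experiment.

We replace each facet of a Klee–Minty cube by a slightly curved polygonal surface. The fastest coordinate of the cube repeatedly drives the iterates back and forth along the other surfaces. This keeps the slow coordinates in place until their turn comes.

We borrow the deformed-product structure from [4, 12], the use of repeated constraints to move the center from [8], and the use of a discretized curve from Powell [17]. Timed binary counters also occur in lower bounds for history-dependent pivot rules [5, 10].

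Section 2 defines the linear programs. Section 3 follows the method from the center to the boundary and reduces it to a process on vertices. Section 4 analyzes the motion along one surface, and section 5 proves the theorem. Section 6 has concluding remarks.

## 2. The linear programs

Throughout, $k$ is sufficiently large. We write $a\lesssim a'$ if $a\le k^{Ck}a'$ for an absolute constant $C$, and $a\approx a'$ if this holds in both directions. Put

$$K=2^{k-2},\quad N=k^{10},\quad P=k^{11},\quad M=k^{43},\quad \eta=1/100,\quad \Gamma=2^{k^2},$$

$$F=\Gamma^{P+2},\quad G_j=\Gamma^{(N+6)j},\quad \varepsilon=\Gamma^{-P-1},$$

$$\kappa_0=M^{-6},\quad \kappa_1=1/(F\Gamma),\quad \kappa_j=\kappa_1\varepsilon/G_j\quad(j\ge2).$$

Every factor hidden by $\lesssim$ is at most $\Gamma^{1/2}$.

We first define a polytope $Q$. It has $k$ *blocks*, and block $j$ has variables $p_j,z_j$. Let $N_1=P$, let $N_j=N$ for $j\ge2$, and let $Z=z_2+\dots+z_k$. For $1\le l\le N_j$ put

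$$r_{1l}=\kappa_1\big(Fz_1+lz_1-l^2/2+(-\Gamma)^l\varepsilon Z\big),$$

$$r_{jl}=\eta p_{j-1}+\kappa_j(lz_j-l^2/2)\qquad(j\ge2).$$

Block $j$ has the following constraints:

- the *floor pieces* $-p_j+r_{jl}\le0$;
- the *ceiling pieces* $p_j+r_{jl}\le1$;
- the *left wall* $-\kappa_jz_j\le-\kappa_j/2$;
- the *right wall* $\kappa_jz_j\le\kappa_j(N_j+1/2)$.

Since $|(-\Gamma)^l\varepsilon Z|\le1/8$, each $r_{jl}$ is strictly concave in $l$. Pieces $l$ and $l+1$ tie at a value of $z_j$ within $1/4$ of $l+1/2$. The term containing $\kappa_j$ in $\max_l r_{jl}$ is nonnegative and $\lesssim1/\Gamma$. Hence $0\le p_j\le1$, floors and ceilings never meet, and at most two constraints of a block are active at once.

A vertex of $Q$ is therefore nondegenerate, and is specified by two choices in each block. The first is a *side*: $e_j=-1$ for the floor and $e_j=1$ for the ceiling. The second is one of $N_j+1$ *positions*: the left wall with piece $1$, a *ridge* formed by pieces $l$ and $l+1$, or piece $N_j$ with the right wall. We call $(e_1,\dots,e_k)$ the *pattern*.

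Given coefficients $\beta_1,\dots,\beta_k$ and a pattern, define

$$X_{k+1}=0,\qquad X_j=e_j(\beta_j-\eta X_{j+1}). \tag{3}$$

Let $\bar X$ be the maximum of $X_1$ over all patterns, and form the objective

$$\sum_j\beta_jp_j+\kappa_1F(\bar X-1/\Gamma)z_1.$$

We use two such objectives. The first, $f$, has $\beta_k=1$ and all other $\beta_j=0$. The second, $g$, has $\beta_j=-4^{j-k}$.

The *multipliers* at a vertex are the coefficients, of either sign, that express the objective in terms of the active constraint normals. Inactive constraints have multiplier zero. In block $j$, write $x_{jl}$ for the multipliers of the pieces on the current side and $x_{jL},x_{jR}$ for those of the walls. Comparing coefficients of $p_j$ and $z_j$ gives

$$\sum_l x_{jl}=X_j,\qquad \sum_l l\,x_{jl}+x_{jR}-x_{jL}=F_j, \tag{4}$$

where

$$F_1=F(\bar X-X_1-1/\Gamma),\qquad F_j=G_jD\quad(j\ge2),\qquad D=-\sum_l(-\Gamma)^lx_{1l}.$$

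We call $F_j$ the *drive* of block $j$. It points right if positive and left if negative. We call block $j$ *unsettled* if $X_j<0$ and *settled* otherwise.

**Proposition 2.1.** *At every vertex of $Q$, for either objective, the following hold.*

*(i) $|X_j|\approx1$. For $f$, we have $|X_j|=\eta^{k-j}$, changing $e_j$ reverses the signs of $X_1,\dots,X_j$, and all blocks are unsettled in the all-floor pattern. For $g$, we have $|X_j|/4^{j-k}\in[.95,1.05]$, and a block is settled exactly when it is on its floor.*

*(ii) $F_1=-F/\Gamma$ if block 1 is settled (for $f$), or if all blocks are settled (for $g$). Otherwise $F_1>0$ and $F_1\approx F$.*

*(iii) If block 1 is at its left wall, $|D|=\Gamma|X_1|$. At its right wall, $|D|=\Gamma^P|X_1|$. At the ridge $(l,l+1)$, $|D|\approx\Gamma^{l+1}|F_1|$, and for a fixed pattern the sign of $D$ alternates with $l$.*

*(iv) Number the walls and current pieces of block $j$ as $0,1,\dots,N_j+1$ in the direction of its drive, so that position $q$ has constraints $q$ and $q+1$ active. If $q<N_j$, constraint $q$ has multiplier in $-[\frac34,\frac54]|F_j|$. If $q>0$, constraint $q+1$ has multiplier in $[\frac34,\frac54]|F_j|$.*

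*Proof.* Part (i) follows from (3) by downward induction, and gives (ii) for $f$. For $g$, let $j$ be the lowest block on its ceiling. Then $X_1$ is less than its all-floor value by at least $\eta^{j-1}4^{j-k}\ge\eta^k$. This gives (ii) for $g$.

Solving (4), we obtain $x_{jL}=X_j-F_j$ at the left wall and $x_{jR}=F_j-N_jX_j$ at the right wall. At a ridge,

$$x_{jl}=(l+1)X_j-F_j,\qquad x_{j,l+1}=F_j-lX_j.$$

Thus (iv) holds whenever $|F_j|\ge4N_j|X_j|$. This is true for $j=1$ by (ii). Part (iii) follows, since the two terms of $D$ at a ridge have the same sign. Finally, (iii) gives the required inequality for $j\ge2$. $\square$

In the numbering of (iv), constraint $0$ is the *trailing wall* and constraint $N_j+1$ is the *leading wall*.

**Proposition 2.2.** *Fix either objective and two vertices of $Q$. If their patterns differ, the better vertex is the one at which the highest block with differing sides is settled. If the patterns agree but the positions of block 1 differ, the better vertex is the one further in the direction of $F_1$.*

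*Proof.* Dropping all terms containing a $\kappa_j$ gives a vertex $\hat p$ of the Klee–Minty cube, and changes the objective value by $\lesssim1/\Gamma$. Changing $e_j$ alone increases $\sum\beta_i\hat p_i$ by $-X_j(1-2\eta\hat p_{j-1})$, where $\hat p_0=0$. By Proposition 2.1(i), changes in all lower sides together contribute at most $.4|X_j|$. This proves the first claim.

For a fixed pattern, the objective value is a constant plus

$$\kappa_1\Big(F_1z_1-X_1\max_l(lz_1-l^2/2)\Big),$$

with an error of at most $\kappa_1$. The expression in parentheses increases in the direction of $F_1$ at rate at least $|F_1|/2\ge\Gamma$. Different positions have values of $z_1$ at least $1/2$ apart. $\square$

We now define (D). Its variables are those of $Q$ together with $p_0,z_0$. Its objective is to maximize $p_0+z_0$. Besides the constraints of $Q$, it has:

- the *outer floor* $-p_0+\kappa_0(lz_0-l^2/(2M))\le0$, for $1\le l\le M$;
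- the *outer wall* $-z_0\le0$;
- the *gate* $z_0-g\le3$;
- the *lid* $p_0+g-f\le2$;
- $M^9$ copies of $p_0\le5$.

On $Q$ we have $-1.34\le g\le.01$ and $0\le f\le1.01$. So the copies are never active, and each point of $Q$ has above it a polygon of one fixed combinatorial type. The region is bounded and its vertices are nondegenerate. There are $O(M^9)$ constraints. The data have a common denominator and numerators of $O(k^{13})$ bits.

We need the multipliers at three kinds of vertex.

- At the gate and outer floor piece $M$, these two constraints have multipliers $1+\kappa_0M$ and $-1$. The constraints of $Q$ have their multipliers for $(1+\kappa_0M)g$.
- At the gate and the lid, both have multiplier $1$. The constraints of $Q$ have their multipliers for $f$. These vertices are better than all those on the outer floor.
- At a vertex on the outer floor but not on the gate, the constraints of $Q$ have multiplier zero.

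## 3. Loads and vertices

From now on we consider only the first $K$ iterations. We call $u_i=1/s_i$ the *load* of constraint $i$, and we regard $\alpha$ as the *time* taken by an iteration. The multiplier estimate $x=S^{-2}A^Td$ satisfies $Ax=b$ and $\delta_i=\alpha x_i/u_i$. Thus

$$u_i^+=\frac{u_i}{1-\delta_i}=u_i+\alpha x_i+\frac{u_i\delta_i^2}{1-\delta_i}. \tag{5}$$

By (2), $u_i^+\le ku_i$ and $|u_i^+-u_i|\le k\alpha|x_i|$.

Put

$$\Omega=2^{k^{15}},\qquad \Xi=\Omega^{1/40},\qquad \Theta=\exp(k^{40}/200).$$

By Cramer's rule, the following quantities lie between $1/\Xi$ and $\Xi$ in absolute value whenever they are nonzero: slacks and multipliers at vertices, coefficients of a column of $A$ in the basis at a vertex, and differences of objective values of vertices. Also, $\Xi$ exceeds $nK$ times any fixed power of $k$. At the analytic center each slack is at least $1/n$ of its maximum. So the initial loads are at most $\Xi^2$, and all later loads are at most $\Xi^2k^K$.

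Write each iterate as a convex combination of at most $m+1$ vertices, and assign to it a vertex $v$ of largest weight. Let $x(v)$ be the multipliers at $v$. If $l$ is inactive at $v$, then $u_l\le\Xi^2$, and so

$$\alpha|x_l|=|s_l^+-s_l|\,u_l^2\le\Xi^5.$$

Since $Ax=Ax(v)$, every iteration satisfies

$$\alpha\,|x_i-x_i(v)|\le\Xi^7\qquad\text{for all }i. \tag{6}$$

The *opening* consists of the iterations made before the load of the gate first reaches $\Xi^{30}$. Let $U_0$ be the total load of the outer floor.

**Proposition 3.1.** *Throughout the opening, $U_0\ge M^9/20$. If the opening ends, outer floor piece $M$ then has load at least $2\Theta$, while the gate and the constraints of $Q$ have loads at most $\Xi^{32}$.*

*Proof.* In this proof $l$ and $q$ index outer floor pieces. At the analytic center $Au=0$, so

$$U_0=M^9u_{\rm copy}+u_{\rm lid},\qquad u_{\rm wall}=\kappa_0\sum_l lu_l+u_{\rm gate}.$$

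The first equation gives $U_0\ge M^9/6$. Hence $p_0$ is nearly zero, and $U_0\le M^9/4$. The second gives $z_0\le6/M^3$, and then $u_{\rm wall}\le M^4/4+1$. At the starting point we therefore have

$$U_0\ge M^9/12,\qquad z_0\le12/M^3,\qquad u_{\rm wall}\le M^4.$$

We track $\Phi=\sum_l(1+\kappa_0l)u_l$, which lies between $U_0$ and $(1+M^{-5})U_0$.

Suppose that at some iterate

$$U_0\ge M^9/20,\qquad \kappa_0U_0^2/M>u_{\rm gate}. \tag{7}$$

Then $u_{\rm lid}\le1$. The variables of $Q$ have zero objective coefficients; eliminate them from the equations for $d$. This leaves a positive definite $2\times2$ system for the $(z_0,p_0)$ components, with right-hand side $(1,1)$. The gate, the lid and $Q$ contribute a matrix $B$ satisfying

$$0\preceq B\preceq\operatorname{diag}(u_{\rm gate}^2,u_{\rm lid}^2),\qquad (x_{\rm gate},x_{\rm lid})^T=B(d_{z_0},d_{p_0})^T.$$

The off-diagonal entry of the system is at most $-\kappa_0U_0^2/M+u_{\rm gate}<0$. Its inverse thus has positive entries, and both $z_0$ and $p_0$ increase. In particular $x_{\rm copy}>0$.

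The $z_0$ and $p_0$ rows of $Ax=b$ give

$$\sum_l(1+\kappa_0l)x_l=M^9x_{\rm copy}+x_{\rm lid}+x_{\rm wall}-x_{\rm gate}.$$

With (5), this yields

$$\Phi^+-\Phi\ge\sum_l\frac{u_l\delta_l^2}{1-\delta_l}-u_{\rm wall}^2\Delta z_0-2\max(1,u_{\rm gate})^2(\Delta z_0+\Delta p_0). \tag{8}$$

While $z_0\le1$ we have $u_{\rm gate}\le2$. By induction, (7) then persists, $u_{\rm wall}$ decreases, and the negative terms of (8) sum to at most $4M^8$. In particular $\Phi\ge M^9/13$.

Next we show that $\Phi$ grows. Two nonadjacent pieces have slacks summing to at least $\kappa_0/M$. So at most two pieces have load above $2M^7$, and they are adjacent. The heaviest piece has load at least $\Phi/3$, so its load was above $2M^7$ one iteration earlier. Its index therefore changes by at most one per iteration. This index is $1$ at the start and $M$ once $z_0>1$.

For $3\le q<M$, consider the first iterate at which $u_q\ge\Phi/(8k)$. If $z_0$ ever exceeds $1$, this iterate exists and comes earlier. There $u_q\le\Phi/7$, so a neighbor of $q$ has load at least $\Phi/2$. Different $q$ thus give different iterates.

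Let $\mu$ be the larger of the values $|\delta_i|$ for these two pieces. Their slacks determine $z_0$ and $p_0$, and we obtain

$$\Delta z_0=O(kM^{-3})\mu,\qquad \Delta p_0=O(kM^{-8})\mu.$$

Each other piece has $|\delta_l|=O(k/M)\mu$. The copies contribute $O(k^2M^{-7})\mu^2$ to $\|\delta\|_2^2$. The outer wall has load at most $M$, and contributes $O(k^2M^{-4})\mu^2$. The gate, the lid and $Q$ together contribute the quadratic form of $B$ at $(\Delta z_0,\Delta p_0)$, which is $O(k^2M^{-6})\mu^2$.

Hence $\|\delta\|_2^2\le3\mu^2$, and (2) gives $\mu\ge1/(2k)$. The positive term of (8) is then at least $\Phi/(64k^3)$. Allowing for the losses, when $z_0$ first exceeds $1$ we have

$$\Phi\ge\big(1+1/(100k^3)\big)^{M-3}\ge4\Theta.$$

For the rest of the opening, (7) persists and the losses in (8) total $O(\Xi^{60})$. At its end $z_0>1.6$, so only piece $M$ has load above $2M^7$. That load is at least $2\Theta$.

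Finally, every vertex assigned during the opening lies on the outer floor, since otherwise $U_0\le M(m+1)$. If the vertex is on the gate, (6) gives $\alpha\le2\Xi^{30}$. If it is not, the multipliers of $Q$ vanish there. In either case, (6) shows that a load of $Q$ rises by at most $3k\Xi^{31}$ per iteration. The gate has load at most $k\Xi^{30}$ when the opening ends. $\square$

We call an iteration after the opening a *step* if $\alpha\ge\Xi^{30}$. Number the steps $t=1,2,\dots$. Let $\alpha_t$ be the time of step $t$, let $v^t$ be its vertex, and let $u^t$ be the loads just before it. After the last step, $u^{t+1}$ denotes the final loads. Put

$$x^t=x(v^t),\qquad \delta_i^t=\alpha_tx_i^t/u_i^t.$$

**Proposition 3.2.**

*(i) Every $v^t$ lies on the gate, and $b^Tv^t$ is nondecreasing.*

*(ii) The constraints inactive at $v^t$ have total load at most $\Omega$, both in $u^t$ and in $u^{t+1}$.*

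*(iii) $\delta_i^t\le1-1/(2k)$, and $u_i^{t+1}=u_i^t/(1-\delta_i^t)+\epsilon_i^t$ with $\sum_{i,t}|\epsilon_i^t|\le\Omega$.*

*(iv) If $i$ is active at $v^t$, then $\alpha_t\le\Omega(u_i^t)^2$.*

*(v) $\max_i|\delta_i^t|\ge1/k^2$.*

*The other iterations after the opening change the loads by at most $\Xi^{32}$ in total.*

*Proof.* The gate has a nonnegative multiplier at every vertex. By (5) and (6), its load falls by at most $K\Xi^7$ after the opening. It stays above $\Xi^2$, so the gate is active at every assigned vertex. All active multipliers at such a vertex are nonzero.

An iteration with $\alpha<\Xi^{30}$ changes each load by at most $2k\Xi^{31}$. This proves the last sentence. Part (ii) follows, because an inactive load is at most $\Xi^2$ before a step and at most $k\Xi^2$ after it.

In a step, (6) shows that $x_i$ and $x_i^t$ agree to relative error $\Xi^{-22}$ for active $i$. This gives the bound on $\delta_i^t$. Replacing $x_i$ by $x_i^t$ in (5) changes the result by at most $2k^2\Xi^7$, which proves (iii).

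The gain in objective is $\alpha\sum_ix_i^2s_i^2\le\Xi$. This gives (iv), and also $s_i\le\Xi^{-13}$ for active $i$. Hence $|b^Ty-b^Tv^t|\le\Xi^{-11}$. Since $b^Ty$ increases and distinct vertex values differ by at least $1/\Xi$, part (i) follows.

The change in an inactive slack is a combination of the changes in the active slacks, with coefficients at most $\Xi$ in absolute value. Its relative change is thus at most $\Xi^{-9}$ times the largest active $|\delta_i|$. By (2), the latter is at least $1/(k\sqrt{m+1})$. This proves (v). $\square$

A *run* is a sequence of consecutive steps. We will use two consequences of (iii) repeatedly. Over any run, and for any $w\ge0$,

$$\Delta(w^Tu)\ge\sum_t\alpha_t\,w^Tx^t-\|w\|_\infty\Omega,\qquad \Delta u_i\le2k\sum_t\alpha_t\max(x_i^t,0)+\Omega. \tag{9}$$

Let $U_j$ be the total load of the pieces on the current side of block $j$. While that side is unchanged, (4) and (9) give

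$$\Delta U_j\ge\sum_t\alpha_tX_j-\Omega. \tag{10}$$

A constraint is *heavy* if its load exceeds $\Omega$. By (ii), a heavy constraint is active, and block $j$ cannot change side while $U_j>\Omega$.

A step is *large* if $\alpha_t\ge\Omega^5$. At a large step every active load is at least $\Omega^2$, by (iv). All other steps together take time at most $\Omega^6$.

## 4. Motion along a surface

We first bound how long a constraint with a negative multiplier can stay active. Call a run *clocked* if some constraint has load at most $\Omega$ at its start and has a constant positive multiplier throughout it.

**Proposition 4.1.** *Suppose a constraint has constant multiplier $-\xi<0$ during a run, and has load at most $\xi r$ at its start, where $r\ge\Omega^5$.*

*(i) At most $2k$ steps of the run have $\alpha_t\ge4r$.*

*(ii) If the run lies in a clocked run and starts at time $\theta$ after the beginning of that run, then it ends at time $\lesssim\theta+r$.*

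*Proof.* During the run the load rises only through the errors $\epsilon_i^t$. Let $w_1,w_2,\dots$ be its values before the steps with $\alpha_t\ge4r$. By Proposition 3.2,

$$w_1\le\xi r+\Omega,\qquad w_{h+1}\le\frac{w_h^2}{4\xi r}+\Omega,\qquad w_h\ge\Omega^2.$$

Hence $w_{h+1}\le w_h^2/(3\xi r)$, and so $w_h/(3\xi r)\le2^{-2^{h-1}}$. If there is any such step, Proposition 3.2(iv) and the bound $\Xi^2k^K$ on all loads give $3\xi r\le\Omega^3k^{2K}$. Since $w_h\ge1$, we get $h\le2k$.

For (ii), apply (9) to the constraint that clocks the run, and use $\delta_i^t<1$. A step beginning at time $\theta'$ then has $\alpha_t\le2\Omega^2+2k\theta'$. So the run ends by time $(2k+1)^{2k}(\theta+\Omega^2+4Kr)$. $\square$

A *phase* is a maximal run in which the active constraints outside $Q$, the pattern, and the position of block 1 stay fixed. All $X_j$ and $F_j$ are constant in a phase. The blocks $j\ge2$ may move during a phase, and several may move at once. We number their constraints and positions as in Proposition 2.1(iv).

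**Proposition 4.2.** *Consider a block $j\ge2$ during a phase.*

*(i) After a large step at position $q$, the block never occupies an earlier position. All large steps at position $q$ lie in a single run at that position.*

*(ii) If the block spends time $T'$ away from position $0$, then at the end of the phase*

$$U_j+u_{N+1}\ge |F_j|T'/(2N)-\Omega.$$

*(iii) If the phase is clocked and the trailing wall starts with load $\lesssim|F_j|r$, where $r\ge\Omega^6$, then the block spends time $\lesssim r$ at position $0$.*

*Proof.* For $q\ge1$ let $\Psi_q=\sum_{l>q}(l-q)u_l$. The corresponding combination of multipliers is zero at positions before $q$. At position $q$ and all later ones it is at least $\frac34|F_j|-N|X_j|\ge\frac12|F_j|$. Applying (9) to $\Psi_1$ proves (ii).

A large step at position $q\ge1$ makes $\Psi_q\ge\Omega^4$. By (9), $\Psi_q$ stays above $\Omega^3$. Some constraint beyond $q$ is therefore always heavy, which excludes earlier positions.

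If the block then leaves a position $q<N$, constraint $q$ has load at most $\Omega$. From then on it can be active only at position $q$, where its multiplier is negative. Its load stays at most $2\Omega$, so no further large step occurs there. This proves (i).

By (i), the first large step at position $0$ begins by time $\Omega^6$. Proposition 4.1(ii), applied to the trailing wall, now gives (iii). $\square$

The next result is the finite form of the stalling seen in Todd's experiment. It says that crossing a surface multiplies its load, whatever the other blocks do meanwhile.

**Proposition 4.3.** *Consider a block $j\ge2$ during a phase of duration $T$. Let $U$ be the initial value of $U_j$, and suppose $U\ge\Omega^{10}$ and $|X_j|T\le U/2$. If the trailing wall is heavy at the start and the leading wall is heavy at the end, then $U_j\ge\Gamma^4U$ at the end.*

*Proof.* Suppose not. Let $\theta_t$ be the time elapsed in the phase before step $t$, and let $E_t$ be the sum of all the errors $|\epsilon_i^{t'}|$ over those earlier steps. Put

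$$W_t=U_j^t+|X_j|\theta_t+E_t.$$

By Proposition 3.2(iii) and the identity in (5), $W_t$ is nondecreasing. Also

$$U\le W_t\le2\Gamma^4U,\qquad U_j^t\ge W_t/2-\Omega.$$

For each step at a ridge put $\omega_t=\alpha_t|F_j|/W_t$. The forward piece has load at most $W_t$ and multiplier at least $\frac34|F_j|$. Thus $\omega_t\le4/3$, and the last term of (5) gives

$$W_{t+1}\ge\big(1+\tfrac9{16}\omega_t^2\big)W_t.$$

It follows that

$$\sum_t\omega_t^2=O(\log\Gamma)=O(k^2). \tag{11}$$

Some piece is always heavy. By Proposition 3.2(ii), the block moves at most one position at a time, and it goes from position $0$ to position $N$. Fix $2\le q<N$. When the block first passes from position $q-1$ to position $q$, piece $q$ carries all but $2\Omega$ of $U_j$. Its load is then at least one third of the current $W$. That load began at most $\Omega$, and its multiplier was positive only at position $q-1$. By (9), the steps at that position have $\sum\omega_t\ge1/(10k)$. Therefore

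$$\sum_t\omega_t\ge(N-2)/(10k). \tag{12}$$

Steps with $\alpha_t|F_j|\le U/K$ contribute at most $1$ to (12). The times of the remaining ridge steps lie in $O(k^2)$ intervals $[a,2a]$ with $a\ge4\Omega^5$. We count the steps in one such interval.

By Proposition 3.2(v), each has an active constraint with load at most $2k^2a|x|$, where $x$ is its multiplier. Charge the step to that constraint and the position of its block. There are $O(kN)$ possible charges, since block 1 and the active constraints outside $Q$ are fixed. By Proposition 4.2(i), the steps with a given charge lie in one run, during which $x$ is constant.

If $x>0$, each charged step raises the load by at least $ax$, so there are $O(k^2)$ of them. If $x<0$, each charged step lowers the load by at least $a|x|/5$, as long as the load is at least $a|x|/4$. Once it is smaller, Proposition 4.1(i) allows only $2k$ more. The errors total at most $\Omega$ and do not affect these bounds.

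There are thus $O(k^5N)$ remaining steps in all. By (11), (12) and the Cauchy–Schwarz inequality, $(N/k)^2=O(k^7N)$. This contradicts $N=k^{10}$. $\square$

## 5. The iteration count

Let $C_0=k^k$. We call the first step of a phase *ready at scale* $\tau\ge\Theta$ if its vertex is on the lid, block 1 is unsettled and at its left wall, and the following conditions hold.

- **(R1)** Every unsettled block has $U_j\ge\tau/C_0$.
- **(R2)** $U_1\le C_0\tau$. The left wall of block 1 has load at most $C_0F\tau/\Gamma$. Every constraint of a block $i\ge2$ has load at most $C_0G_i\Gamma\tau$.
- **(R3)** The steps of the phase that begin within time $\tau/C_0$ form a clocked run.

Let $v_0$ be the vertex of $Q$ that maximizes $g$. By Proposition 2.1, every block at $v_0$ is on its floor and at its leading wall. In particular, block 1 is at its left wall. Every other vertex of $Q$ has a negative multiplier for $g$.

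**Proposition 5.1.** *Among the steps on the outer floor, those not above $v_0$ come first and take total time at most $\Theta^{1/2}$. If there is a step on the lid, the first such step is ready and has all blocks unsettled.*

*Proof.* The ordering follows from Proposition 3.2(i). The steps on the outer floor form a run that is clocked by the gate.

A block that is on its floor at a large step of this run stays there, by (10). So the large steps show at most $k+1$ patterns. By Proposition 2.2, each pattern has at most $P+1$ phases. By Proposition 4.2(i), the large steps therefore visit $V=O(k^2PN)=O(k^{23})$ vertices, each in a single run.

At any of these vertices not above $v_0$, some constraint of $Q$ has multiplier at most $-1/\Omega$. At time $\theta$ its load is at most $2\Omega+2k\Omega\theta$, by Proposition 3.1 and (9). By Proposition 4.1(ii), the run at that vertex multiplies $\theta+\Omega^6$ by at most $\Omega^4$. The total time before $v_0$ is thus at most

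$$\Omega^{4V+7}=2^{O(k^{38})}\le\Theta^{1/2}.$$

Outer floor piece $M$ has multiplier $-1$, and its load was at least $2\Theta$ after the opening. It can become inactive only after a time $\tau\ge\Theta$ has been spent above $v_0$. By (9), each constraint of $Q$ active at $v_0$, with multiplier $x$, then has load between $x\tau/2$ and $3kx\tau$. All these constraints are heavy, so the first step on the lid is also above $v_0$.

Proposition 2.1 now gives (R1) and (R2), and shows that all blocks are unsettled for $f$. The lid is newly active with multiplier $1$, which gives (R3). $\square$

**Proposition 5.2.** *Suppose a step is ready, and blocks $k-1$ and $k$ are unsettled. Let $j$ be the lowest unsettled block other than block 1. As far as the first $K$ iterations extend, the following happens. The next change of pattern changes only $e_1$. The one after it changes only $e_j$ and leads to a ready step. Throughout, $U_k\ge\Omega^{10}$.*

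*Proof.* We use three facts.

First, by Proposition 2.2, a change of pattern requires an unsettled block to change side. Until that happens, block 1 can move only in the direction of $F_1$. It moves one position at a time while it has a heavy piece.

Second, consider a clocked phase in which a constraint has constant multiplier $-\xi$ and initial load $u$, with $u/\xi\ge\Omega^6$. By Proposition 4.1, the duration $T$ satisfies $T\lesssim u/\xi$. If the phase ends with that constraint becoming inactive, (9) gives $T\approx u/\xi$. A newly active constraint with constant multiplier $x>0$ then ends with load $\approx xT$.

Third, define the *impulse* of a phase to be $|D|T$. By (9), a phase raises each load in a block $i\ge2$ by at most $3kG_i$ times its impulse, apart from the errors.

Each completed phase below lasts at least $\Omega^{10}$, so the errors are negligible. If the iterations run out during a phase, the upper bound on its duration still holds. That bound is all we need for the assertion about $U_k$.

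**(a) Leaving the left wall.** The left wall of block 1 has multiplier $\approx-F$. By (R2), the clocked run in (R3) lasts $\lesssim\tau/\Gamma$. This is less than $\tau/C_0$, so that run is the whole phase.

By (R1) and (10), every unsettled block still has $U_i\gtrsim\tau$. Block 1 therefore moves to its first ridge, with load $\approx\tau$ on piece 1.

**(b) Crossing the ridges.** Let phase $l$, for $1\le l<P$, be the phase in which block 1 is at the ridge $(l,l+1)$. Let $T_l$ be its duration and $I_l$ its impulse. It is clocked by piece $l+1$. The second fact gives

$$T_1\approx\tau/F,\qquad T_{l+1}\approx T_l.$$

Thus $\Gamma^{-l}\le T_lF/\tau\le\Gamma^l$, and $\sum_lT_l\le\tau/\Gamma^2$. Inductively, every unsettled block keeps $U_i\gtrsim\tau$, and these phases do occur in order.

Put $I_0=\Gamma\tau$. By Proposition 2.1(iii), $I_l\approx\Gamma I_{l-1}$. With (R2), this shows that after phase $l$

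$$\text{every load in a block }i\ge2\text{ is }\lesssim G_iI_l. \tag{13}$$

**(c) Amplification.** Fix an unsettled block $i\ge2$. Let $\rho_l=G_iI_l/U_i$, with $U_i$ evaluated after phase $l$. Since $U_i$ at most halves in a phase,

$$\rho_1\le G_k\Gamma^4,\qquad \rho_l\le\Gamma^2\rho_{l-1}.$$

In phase $l$ the drive has size $|F_i|=G_iI_l/T_l$. By (13) and Proposition 4.2(iii), the block spends time $\lesssim T_l/\Gamma$ at its trailing wall. By Proposition 4.2(ii), the sum of $U_i$ and the load of the leading wall ends up $\gtrsim G_iI_l$. So if $\rho_l\ge\Gamma$, the leading wall is heavy after phase $l$.

The drive reverses from each phase to the next. Hence, if $l\ge2$ and both $\rho_{l-1}$ and $\rho_l$ are at least $\Gamma$, Proposition 4.3 applies to phase $l$. It gives $\rho_l\le\rho_{l-1}/\Gamma^2$. In every case,

$$\rho_l\le\max(\Gamma^3,\ \rho_{l-1}/\Gamma^2)\qquad(l\ge2).$$

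Since $2(P-2)\ge k(N+6)+1$, we obtain $\rho_{P-1}\le\Gamma^3$. Writing $I=I_{P-1}$, we conclude that

$$U_i\ge G_iI/\Gamma^3\qquad\text{for every unsettled }i\ge2. \tag{14}$$

**(d) Changing $e_1$ and returning.** Put $\sigma=I/\Gamma^P$. Piece $P$ of block 1 now has load $\approx\sigma$. Each phase in this part is clocked by the constraint of block 1 that has just become active. The durations found below sum to $\lesssim\Gamma\sigma$. So, inductively, (14) remains true up to a factor of two, and no block other than block 1 changes side.

At the right wall, piece $P$ has multiplier $X_1\approx-1$. This phase lasts $\approx\sigma$, has impulse $\approx I$, and leaves load $\approx F\sigma$ on the wall. It ends with $e_1$ changing.

Now $F_1=-F/\Gamma$, and block 1 is still at the heavy right wall. This phase lasts $\approx\Gamma\sigma$ and has impulse $\approx\Gamma I$. It leaves load $\approx\Gamma\sigma$ on piece $P$ of the new side.

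Block 1 then crosses its ridges in reverse order. The first of these phases lasts $\approx\Gamma^2\sigma/F$ and has impulse $\approx\Gamma I$. Each later duration is $\approx$ the previous one, so their sum is at most $\sigma$. Each later impulse is $\lesssim1/\Gamma$ times the previous one.

When block 1 reaches its left wall, we therefore have:

- $U_1\lesssim I$;
- every load in a block $i\ge2$ is $\lesssim G_i\Gamma I$;
- $U_i\ge G_iI/(2\Gamma^3)$ for every unsettled $i$.

**(e) Changing $e_j$.** The next phase is clocked by the left wall of block 1, and has $|D|\approx\Gamma$. Let $T$ be its duration. At time $\theta$ in this phase, the loads of block $j$ are $\lesssim G_j\Gamma(I+\theta)$, while $|F_j|\approx G_j\Gamma$.

Apply Propositions 4.2(i) and 4.1(ii) to each position $q<N$ of block $j$, using the negative multiplier of constraint $q$. Each position multiplies $I+\theta$ by a factor $\lesssim1$. So the time elapsed before any large step at the leading wall is at most $\Gamma^NI$.

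After such a step the block stays at that wall. Its active piece has multiplier $X_j\approx-1$ and load $\lesssim G_j\Gamma^{N+1}I$. One more application of Proposition 4.1(ii) gives

$$T\lesssim G_j\Gamma^{N+1}I.$$

Every unsettled block $h>j$ began this phase with

$$U_h\ge G_j\Gamma^{N+3}I/2\ge\Gamma T,$$

and so retains at least half of that load. Thus the phase can end only when block $j$ changes side. By (10), this requires

$$T\gtrsim G_jI/\Gamma^3\ge\Gamma^NI.$$

The blocks $i<j$ are settled during the phase, so they end with $U_i\ge\eta^kT$. They cannot change side together with block $j$. The left wall of block 1 is heavy and stays active.

**(f) Readiness.** We claim the next step is ready at scale $T$. Note that $T\ge I\ge\tau$. After $e_j$ changes, the unsettled blocks are those below $j$ and the previously unsettled blocks above $j$. Part (e) gives (R1) for both groups.

For (R2), the loads brought into phase (e) are negligible, because $T\gtrsim\Gamma^NI$. The upper bound in (9) then gives (R2) with $4k$ in place of $C_0$. In particular, the constants do not deteriorate from one ready step to the next.

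For (R3), Proposition 4.2(iii) shows that block $j$ spent time $\lesssim I$ at its trailing wall. Its old side ends with total load at most $\Omega$. By Proposition 4.2(ii), its leading wall therefore ends with load at least $|F_j|T/(4N)$.

In the next phase $|F_j|$ is unchanged, so this wall remains heavy for time at least $T/(6N)\ge T/C_0$. During that time the end piece on the new side of block $j$ has the constant multiplier $X_j>0$. This piece is newly active, which proves (R3). $\square$

*Proof of Theorem 1.1.* Give a pattern on the lid the number

$$\sum_{j\text{ settled}}2^{j-1}.$$

By Proposition 2.1(i), changing the side of the lowest unsettled block adds one to this number. By Proposition 5.1, the number starts at zero. By Proposition 5.2, it increases by exactly one at each change of pattern, as long as it is below $2^{k-2}$. Each value takes at least one step. So within $K$ iterations block $k$ never leaves its floor during the steps on the lid, and $U_k\ge\Omega^{10}$ throughout them.

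Now consider the earlier iterates. During the opening $U_0\ge M^9/20$. The same bound holds on the outer floor until time $3\Theta/2$ has elapsed there. By then at least time $\Theta$ has been spent above $v_0$, so the floor of block $k$ has load at least $\Omega^{10}$. Iterations that are not steps change these loads only negligibly.

At each of the first $K$ iterates, therefore, either $p_0\le.01$ or $p_k\le\eta+.001$. In the first case the gate gives $p_0+z_0\le3.02$. In the second, the gate and the lid give $p_0+z_0\le5+f\le5.02$.

The optimal value is $5+\max_Qf\in[5.98,6.01]$, and every feasible value is at least $-.01$. The gap is thus at least $.96$, while the initial gap is at most $6.02$. Their ratio exceeds $1/7$. $\square$

## 6. Concluding remarks

We have shown that the stalling of the affine-scaling method on a semi-infinite problem has a finite counterpart of polynomial size. A single family of linear programs defeats every fixed step fraction in $(0,1)$. This includes the fractions for which the method is known always to converge. The number of iterations is exponential in the number of variables, and is at least $2^{L^c}$ in terms of the input length $L$, for an absolute constant $c>0$.

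Todd [19] argued that behavior on semi-infinite problems is a guide to behavior on large finite ones. Our result supports that view. It also shows that his invariance property, which the long-step method has, does not by itself ensure a polynomial bound.

The theorem has three limitations. We have not tried to make the instances small: they have $O(k^{387})$ constraints, so $c$ is tiny and the result says nothing about typical performance. We make no claim about step rules that violate (2), such as steps shrinking rapidly with $n$, or steps all the way to the boundary of Dikin's ellipsoid. Finally, the proof uses the pure direction (1), and does not apply to methods that add a centering component.
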